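# No Easy Spectra for Haar-Mixed RAPID

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPID is an iterative preconditioner for symmetric positive definite (SPD) matrices that was extracted from a trained transformer. With Haar mixing and a fixed block size, it conditions any $d\times d$ input in $O(d\log d\log\kappa)$ expected steps. On a spiked spectrum its initial drift is $\sqrt d$ times the worst-case drift, which suggests that such inputs are much easier. We show that this advantage does not last: RAPID's own corrections spread the bulk of the spectrum and hide the spike.

Consider Haar mixing, block or global row selection, and any adaptive step sizes whose corrections have norm at most $1/2$. We prove that *every* input $A$ in large dimension still has condition number at least $\min\{\kappa(A)/10,\ \sqrt{d/T}/\log^3 d\}$ after $T$ steps, with high probability. For fixed block size, a rank-one spike attains this bound up to logarithms. For fixed block size we also determine the best expected time to reach condition number $2$ from every input with $\kappa(A)>20$. Up to powers of $\log d$, it is $d+\sum_{k<d}\sqrt{kd}\,\log(\lambda_k/\lambda_{k+1})$, where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues.

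## 1 Introduction

Lutz et al. (2026) found a conditioning mechanism inside a transformer trained on linear systems and turned it into an algorithm, RAPID. Each step rotates the matrix at random. Every row then finds its smallest off-diagonal entry and receives a small multiple of the corresponding row, and the same operation is applied to the columns.

Their guarantee of $O(d\log d\log\kappa)$ steps concerns Haar rotations, with selection restricted to blocks of fixed size. So many steps cost as much as a dense factorization, so it matters whether good inputs finish sooner. There is evidence that they might. Lutz et al. show that the drift is larger by a factor $\sqrt d$ on a rank-one spike, and that $O(\sqrt d\log d\log\kappa)$ steps suffice if this larger drift persists. This raises a question:

> *Is there any ill-conditioned matrix that RAPID, with well-chosen step sizes, conditions in far fewer than $d$ steps?*

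For Haar mixing and corrections of norm at most $1/2$, the answer is no, up to logarithmic factors.

**The obstruction: self-masking.** A row of the mixed matrix superposes all eigendirections. An outlying eigenvalue influences the row minimum only in proportion to its size relative to the Frobenius norm of the centered matrix. A step of size $\alpha$ adds about $\alpha^2$ to the relative variance of the spectrum, and this variance makes the outlier harder to see. Smaller steps do not help, because progress and masking scale together. The step size cancels, leaving a condition number of about $\sqrt{d/T}$ after $T$ steps.

**Results.** Theorem 3 makes this rigorous for every input and every block size, including the global selector of the practical algorithm. Step sizes may be chosen after seeing the mixed matrix.

For fixed block size, Theorem 5 gives the optimal expected time to reach condition number $2$ as a function of the spectrum. The table lists examples with $\kappa>20$. Each entry is both an upper and a lower bound, up to powers of $\log d$.

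| Input spectrum | Expected steps |
|---|---|
| Any spectrum with $\kappa\le d^{O(1)}$ | $d$ |
| One large eigenvalue, the rest equal | $d+\sqrt d\,\log\kappa$ |
| $r$ equal large eigenvalues, the rest equal | $d+\sqrt{rd}\,\log\kappa$ |
| One small eigenvalue, the rest equal | $d\log\kappa$ |

In particular, a single small eigenvalue is already a worst-case input.

**Contributions.** For Haar mixing and corrections of norm at most $1/2$, we prove three results:

- A lower bound on the condition number after any number of steps, valid for every input, block size and adaptive step-size rule.
- For fixed block size, a formula for the optimal running time on every input with $\kappa>20$, up to powers of $\log d$. One constant step size attains it on all these inputs.
- For fixed block size, an example on which the first bound is tight up to logarithms. On that example, changing only the score used for selection reaches a constant condition number in polylogarithmically many steps.

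## 2 Related Work

**RAPID.** The closest work is Lutz et al. (2026), who prove upper bounds and no lower bound. Their drift identity conditions on one row of the mixer and uses the remaining rotational symmetry. Our upper bounds use that calculation and their stopping-time argument. Our lower bounds extend the conditioning to two rows, which controls fluctuations and hence adaptive step sizes.

**Conditioning by random row operations.** Steinerberger (2024) and Detherage and Shah (2024) independently studied the repeated orthogonalization of random pairs of vectors. Steinerberger proves a one-step estimate and predicts the growth of small singular values. Detherage and Shah (2024, 2025) prove convergence and extend it to other randomly pivoted factorizations. Those methods choose pairs without looking at the matrix. We study a rule that looks, and bound what it gains on each input.

**Outlying eigenvalues.** Randomized Nyström preconditioning removes a few large eigenvalues with a small sketch (Frangella et al., 2023). In the other direction, Simchowitz et al. (2018) prove query lower bounds by controlling the overlap of a few queries with a planted eigenvector. We use the same kind of overlap for two rows of the mixed matrix. In our setting, the algorithm itself produces the noise that hides the eigenvector.

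**Spectral potentials.** The ratio of the arithmetic to the geometric mean of the eigenvalues is the condition number of Kaporin (1994). Its logarithm is the isometry gap that Joudaki et al. (2023) use to study normalization layers. We use its *growth* to measure masking. Our smooth top-$k$ averages adapt the variational formula of Rockafellar and Uryasev (2000).

## 3 RAPID with Adaptive Step Sizes

**The iteration.** Partition $[d]$ into blocks of size $b$, where $3\le b\le d$ and $b\mid d$. For a symmetric matrix $B$, let $\tau_i$ minimize $B_{ij}$ over the indices $j\ne i$ in the block of $i$, with ties going to the smallest index. Put $\mathcal R_b(B)_{ij}=\mathbf 1\{j=\tau_i\}$. The case $b=d$ is global selection. Starting from $A_0\succ0$, with independent $Q_t\sim\operatorname{Haar}(O(d))$, RAPID computes

$$
\widetilde A_t=Q_tA_tQ_t^\top,\qquad R_t=\mathcal R_b(\widetilde A_t),\qquad C_t=I+\alpha_tR_t,\qquad A_{t+1}=C_t\widetilde A_tC_t^\top. \tag{1}
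$$

Let $\tau_*=\inf\{t:\kappa(A_t)\le2\}$.

**Admissible step sizes.** The matrix $R_t^\top R_t$ is diagonal and records how often each column is selected. Its largest entry is the load $m_t=\|R_t\|^2\in[1,b-1]$. We call a step-size rule *admissible* if $\alpha_t$ is a function of $A_0,Q_0,\dots,Q_t$ and

$$
\|\alpha_tR_t\|=|\alpha_t|\sqrt{m_t}\le 1/2 .
$$

This is the hypothesis of the Taylor estimate of Lutz et al. For large $d$, it covers their theoretical step size and their practical rule $\alpha_t=s_\alpha/\sqrt{m_td\log d}$ with fixed $s_\alpha$. An admissible rule may also use the full eigendecomposition or a line search.

**Notation.** Throughout, $d$ is sufficiently large and $\ell=\log d$. Constants in $\lesssim$, $O(\cdot)$ and $c>0$ are absolute, except that they may depend on $b$ where $b$ is declared fixed. The same applies to the threshold for $d$. An event is *overwhelmingly likely* if it has probability $1-O(d^{-10})$.

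For a single step we drop $t$, write $A^+$ for the next iterate, and use $\Delta$ for the change in a quantity. The eigenpairs of $A$ are $(\lambda_k,v_k)$, in decreasing order, and $x_k=\log\lambda_k$. For symmetric $M$, write $\widetilde M=QMQ^\top$ and $M^\circ=M-(\operatorname{tr}M/d)I$.

## 4 Analyzing RAPID on an Arbitrary Input

We first prove a lower bound for all block sizes, then determine the running time for fixed block size. The appendices contain all proofs.

### 4.1 A lower bound for every matrix

**Visibility of the extreme eigenvalues.** For $A$ not a multiple of $I$, define

$$
\varrho(A)=\|A^\circ\|/\|A^\circ\|_F\in[d^{-1/2},1].
$$

This is close to $1$ for a rank-one spike, and of order $d^{-1/2}$ for evenly spaced eigenvalues. It limits the progress of one step.

**Lemma 1 (Progress).** *Suppose $A\succ0$ is not a multiple of $I$. There is a random variable $\xi=\xi(A,Q)\ge0$ with $\mathbb E\xi^2\lesssim\ell^4$ such that, for all admissible $\alpha$,*

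$$
\log\frac{\kappa(A)}{\kappa(A^+)}\le\min\{\log 9,\ |\alpha|\,\varrho(A)\,\xi\}.
$$

*With overwhelming probability, the left side is also at most $O(|\alpha|\sqrt\ell)$ for all admissible $\alpha$.*

**Growth of the bulk.** We measure the spread of the spectrum by

$$
\mathcal I(A)=\log\frac{\operatorname{tr}A}{d}-\frac1d\log\det A\ \ge 0 .
$$

A large spread forces low visibility, and each step contributes to the spread.

**Lemma 2 (Masking).** *For $A$ as in Lemma 1, $\varrho(A)^2\le\kappa(A)^2/(d\,\mathcal I(A))$. If $\kappa(A)\le\sqrt d$, then with overwhelming probability, for all admissible $\alpha$,*

$$
\mathcal I(A^+)\ge\Big(1-O\big(\ell^2\kappa(A)/d\big)\Big)\,\mathcal I(A)+\frac{\alpha^2}{2}.
$$

**Main result.** While the condition number is near $K$, the two lemmas bound the progress of step $t$ by roughly $(K/\sqrt d)\,|\alpha_t|/(\sum_{s<t}\alpha_s^2)^{1/2}$. This expression is unchanged when all steps are rescaled. Summing it gives the following.

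**Theorem 3.** *For every block size $b$, every $A_0\succ0$, every admissible rule and every $T\ge1$, with probability $1-O(1/\log d)$,*

$$
\min_{t\le T}\kappa(A_t)\ \ge\ \min\left\{\frac{\kappa(A_0)}{10},\ \frac{1}{\log^3d}\sqrt{\frac dT}\right\}.
$$

*If $|\alpha_t|\le1/\log d$ for all $t$, then $10$ can be replaced by $10/9$.*

Thus $\tau_*\gtrsim d/\log^6d$ with high probability whenever $\kappa(A_0)>20$. For the two step-size rules of Lutz et al., $\kappa(A_0)\ge3$ is enough. Each step rewrites a dense matrix, so the setup cost is nearly cubic on every such input.

**Consequence for spiked spectra.** The $O(\sqrt d\log d\log\kappa)$ bound of Lutz et al. assumes that their drift factor stays of order $\sqrt d$ until the target is reached. For target $2$, Theorem 3 rules out the conclusion whenever $3\le\kappa(A_0)\le\exp(\sqrt d/\log^8d)$. The assumption therefore holds for no input in this range. Their appendix writes the update with $C_t^\top$ in place of $C_t$, and Appendix A.6 covers that convention too.

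### 4.2 The running time as a function of the spectrum

**Weighted spectral gaps.** Define

$$
W(A)=\sum_{k=1}^{d-1}\sqrt{\frac kd}\,\log\frac{\lambda_k}{\lambda_{k+1}} .
$$

It lies between $d^{-1/2}\log\kappa(A)$ and $\log\kappa(A)$. Gaps near the top of the spectrum are discounted, while gaps near the bottom count in full.

A single step can decrease $W$ quickly if it is large or if the bulk is nearly flat. In both cases it also spreads the bulk. Charging for that spread gives a potential that no admissible rule can decrease quickly.

**Lemma 4 (Amortized progress).** *Fix $b$. There is a function $\Psi$ with $\Psi(A)\ge W(A)-O(\ell)$ for all $A\succ0$, and $\Psi(A)\le O(1)$ when $\kappa(A)\le2$, such that every admissible step satisfies*

$$
|\Delta\Psi|\lesssim\ell,\qquad \mathbb E\,\Delta\Psi\ge-O(\ell^3/d).
$$

**Matching bounds.** In the other direction, a smoothed version of $W$ decreases at a nearly matching rate under a constant step size.

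**Theorem 5.** *Fix $b$, and let $\kappa(A_0)>20$.*

1. *Every admissible rule satisfies $\ \mathbb E\tau_*\gtrsim d\,(1+W(A_0))/\log^7d$.*
2. *For a small constant $a=a(b)>0$, the step size $\alpha=a/(\sqrt d\log d)$ gives $\ \mathbb E\tau_*\lesssim d\log d\,(\log d+W(A_0))$.*

The step size in part 2 has the same order as the one analyzed by Lutz et al. On each input, tuning it to the spectrum can save at most a power of $\log d$.

### 4.3 Tightness and the role of the score

A rank-one spike attains the trade-off in Theorem 3. It also shows which part of RAPID causes the bound.

**Proposition 6.** *Fix $b$, and let $A_0=I+(d-1)uu^\top$ with $\|u\|=1$.*

1. *For each $2\le K\le\sqrt{d/\log d}$, RAPID with a suitable constant step size reaches condition number at most $K$ within $O(d\log^3d/K^2)$ steps, with probability at least $0.9$.*
2. *Replace $R_t$ by $\mathcal R_b(Q_tv_1v_1^\top Q_t^\top)$, where $v_1$ is a top eigenvector of $A_t$. With a suitable constant admissible step size, the condition number falls below an absolute constant within $O(\log^5d)$ steps, with probability at least $0.9$.*

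Part 2 uses the same mixing and the same family of corrections as RAPID, which needs $\Omega(d/\log^6d)$ steps to reach that constant. So Theorem 3 cannot follow from sparsity or from counting the available corrections. It comes from using the entries of the matrix as scores.

## 5 Conclusion

Under Haar mixing and admissible steps, RAPID needs nearly $d$ iterations on every input with condition number above $20$. The large initial drift on spiked spectra is lost because the corrections spread the bulk. For fixed block size, the weighted gap sum $W$ determines the optimal running time up to logarithms.

Three questions remain open. Our proofs use rotational invariance and do not cover Walsh–Hadamard mixing. Theorem 3 covers global selection, but Theorem 5 does not. Finally, the sharp powers of $\log d$ are unknown, and ours are too large to give numerical information at the dimensions in the experiments of Lutz et al.

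## Appendix A. Proof of the Lower Bound for Every Matrix

### A.1 Preliminaries

Let $q_i=Q^\top e_i$. We use three facts.

**(F1)** For fixed symmetric $M$, each entry of $\widetilde M^\circ$ has second moment $O(\|M^\circ\|_F^2/d^2)$. With overwhelming probability, all entries are $O(\ell\|M^\circ\|_F/d)$.

Indeed, a diagonal entry has the law of $g^\top M^\circ g/\|g\|^2$ for a standard Gaussian vector $g$. The Hanson–Wright inequality gives $\mathbb P(|g^\top M^\circ g|>s\|M^\circ\|_F)\le2e^{-cs}$ for $s\ge1$ (Rudelson and Vershynin, 2013). Off-diagonal entries follow by polarization with $(q_i\pm q_j)/\sqrt2$. In particular, a uniformly rotated projector of rank at most $2$ has diagonal entries $O(\ell/d)$ with overwhelming probability.

**(F2)** If $F$ is $L$-Lipschitz on $SO(d)$ in Frobenius norm, then $\mathbb P(|F-\mathbb EF|>s)\le2e^{-cds^2/L^2}$ under Haar measure (Meckes, 2019, Theorem 5.17).

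**(F3)** $\det C=(1-\alpha^2)^n$ for some $0\le n\le d/2$.

To see this, follow a cycle $i_1\to i_2\to\cdots$ of the map $i\mapsto\tau_i$. By symmetry of $\widetilde A$, the selected entries are nonincreasing, so they are all equal. The tie rule then gives $i_{r+1}\le i_{r-1}$ for every $r$, and summing around the cycle forces equality. Every cycle therefore has length two. The nonzero eigenvalues of $R$ consist of one pair $\pm1$ per cycle.

### A.2 What two rows reveal

Let $\mathcal K_{ik}=\operatorname{span}\{q_i,q_k,Aq_i,Aq_k\}$. For a fixed unit vector $u$, define the overlap and the collision rate by

$$
\chi(u)=\mathbb E\,\|\operatorname{proj}_{\mathcal K_{12}}u\|^2,\qquad 
\omega=d^{-2}\,\mathbb E\,\#\{(i,k):\tau_i=\tau_k\}.
$$

Pairs with $i=k$ are counted, so $1/d\le\omega\le b/d$.

**Lemma 7.** *For $z=Qu$,*

$$
\mathbb E(z^\top Rz)^2+\mathbb E(\|Rz\|^2-1)^2\lesssim\ell^2(\chi(u)+\omega).
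$$

*Proof.* Expand

$$
(z^\top Rz)^2=\sum_{i,k}z_iz_kz_{\tau_i}z_{\tau_k},\qquad 
(\|Rz\|^2-1)^2=\sum_{i,k}\big(z_{\tau_i}^2-\tfrac1d\big)\big(z_{\tau_k}^2-\tfrac1d\big).
$$

Every term is at most $1$ in absolute value. Discarding an event of probability $O(d^{-10})$ from each term therefore costs $O(d^{-8})$ in total.

Call $(i,k)$ *generic* if $i,k,\tau_i,\tau_k$ are distinct. The expected number of other pairs is at most $d^2\omega+2d$. Each contributes at most $\|z\|_\infty^4$, which is $O(\ell^2/d^2)$ by (F1). Their total is $O(\ell^2\omega)$.

Fix $i\ne k$, and condition on $q_i,q_k$ and rows $i,k$ of $\widetilde A$. This determines $z_i,z_k,\tau_i,\tau_k$. Since $QAq_i=\widetilde Ae_i$, it amounts to revealing $Q$ on $\mathcal K_{ik}$. On the orthogonal complement, $Q$ remains a Haar isometry.

Let $P$ project onto $Q\mathcal K_{ik}$, and put $\bar P=I-P$ and $n=\operatorname{rank}\bar P\ge d-4$. Then $z=\hat z+y$, where $\hat z=Pz$ is known and $y$ is uniform on the sphere of squared radius $r^2=1-\|\hat z\|^2$ in the range of $\bar P$. Odd moments of $y$ vanish, and

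$$
\mathbb E\,y_jy_{j'}=\frac{r^2\bar P_{jj'}}{n},\qquad 
\mathbb E\,y_j^2y_{j'}^2=\frac{r^4(\bar P_{jj}\bar P_{j'j'}+2\bar P_{jj'}^2)}{n(n+2)} .
$$

Given only $q_i,q_k$, the matrix $P-e_ie_i^\top-e_ke_k^\top$ is a uniformly rotated projector of rank at most $2$ on the other coordinates. By (F1), we may therefore assume that $z_i^2$, $z_k^2$ and all $P_{jj}$ with $j\ne i,k$ are $O(\ell/d)$. This event depends only on the conditioning.

For a generic pair, set $j=\tau_i$, $j'=\tau_k$ and $h=\|\hat z\|^2+1/d\le2$. Then $\hat z_j^2\le P_{jj}\|\hat z\|^2\lesssim\ell h/d$, and likewise for $j'$. The moment formulas give

$$
\mathbb E\,y_j^2=\frac{1+O(\ell h)}d,\qquad \mathbb E\,y_jy_{j'}=O\Big(\frac{\ell}{d^2}\Big),\qquad \mathbb E\,y_j^2y_{j'}^2=\frac{1+O(\ell h)}{d^2}.
$$

Substituting $z=\hat z+y$, we obtain, still conditionally,

$$
\mathbb E\,z_jz_{j'}=O(\ell h/d),\qquad 
\mathbb E\big(z_j^2-\tfrac1d\big)\big(z_{j'}^2-\tfrac1d\big)=O(\ell^2h/d^2).
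$$

Each generic pair thus contributes $O(\ell^2h/d^2)$ to either sum. Finally, $\mathbb Eh=\chi(u)+1/d$. ∎

### A.3 Bounding overlaps and collisions

**Lemma 8 (Overlap).** *Take weights $t_j\in[0,1]$, and put $u_j=t_j(1,\lambda_j)^\top$ and $\Sigma=\sum_ju_ju_j^\top$. If $\Sigma$ is invertible and $t_k=1$, then*

$$
\chi(v_k)\lesssim\eta:=\max_ju_j^\top\Sigma^{-1}u_j .
$$

*In particular, if $A$ is not a multiple of $I$, then $\chi(v_k)\lesssim\varrho(A)^2$ for all $k$.*

*Proof.* In the eigenbasis of $A$, the space $\mathcal K_{12}$ has the law of the column span of the $d\times4$ matrix with rows $g_j\otimes(1,\lambda_j)$. Here the $g_j\in\mathbb R^2$ are independent standard Gaussians. The squared projection of $v_k$ is the leverage score of row $k$.

Multiplying the rows by the $t_j$ decreases the Gram matrix and fixes row $k$, so it can only increase this score. A change of column basis then turns the rows into $r_j=g_j\otimes\Sigma^{-1/2}u_j$. Their Gram matrix has mean $I_4$. Since $\sum_ju_j^\top\Sigma^{-1}u_j=2$,

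$$
\mathbb E\Big\|\sum_jr_jr_j^\top-I_4\Big\|_F^2\le\sum_j\mathbb E\|r_j\|^4\le16\eta .
$$

Except with probability $64\eta$, the Gram matrix is at least $I_4/2$, and the score is at most $2\|r_k\|^2$. The score never exceeds $1$, so $\chi(v_k)\le68\eta$.

When all weights are $1$, we have $u_j^\top\Sigma^{-1}u_j=1/d+(\lambda_j-\operatorname{tr}A/d)^2/\|A^\circ\|_F^2\le2\varrho(A)^2$. ∎

**Lemma 9 (Collisions).** *If $A$ is not a multiple of $I$, then $\omega\lesssim\ell^2\varrho(A)^2$ for every block size.*

*Proof.* Fix $i\ne k$ in one block. Let $J$ be the rest of that block and $S=\{i,k\}$. Put $B=\widetilde A^\circ$, $\sigma^2=\|B\|_F^2/d$ and $\varrho=\varrho(A)$.

Delete the coordinates in $S$ from rows $i,k$ of $B$. The resulting two vectors have Gram matrix $(B^2)_{SS}-(B_{SS})^2$. Given $q_i,q_k$, this matrix is fixed and the pair is uniformly rotated in $\mathbb R^{d-2}$.

We have $\|B^2\|_F\le\varrho d\sigma^2$, so (F1) gives

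$$
\mathbb E\|(B^2)_{SS}-\sigma^2I\|_F^2\lesssim\varrho^2\sigma^4,\qquad 
\mathbb E\|B_{SS}\|_F^2\lesssim\sigma^2/d\le\varrho^2\sigma^2.
$$

By Markov's inequality, the angle $\vartheta$ between the two vectors satisfies $|\cos\vartheta|\le1/\ell$, except with probability $O(\ell^2\varrho^2)$.

Fix such an angle. Up to positive factors, the pair has the law of $(g,\,g'+sg)$, where $g,g'$ are independent standard Gaussians and

$$
s=\cot\vartheta\,\frac{\|\operatorname{proj}_{g^\perp}g'\|}{\|g\|}-\frac{\langle g,g'\rangle}{\|g\|^2}.
$$

With overwhelming probability, $s\le3/\ell$ and $\|g\|_\infty,\|g'\|_\infty\le5\sqrt\ell$.

Let $j$ minimize $g$ on $J$. This index is independent of $g'$. A collision requires $j$ to minimize $g'+sg$ on $J$ as well, and then

$$
g'_j-30/\sqrt\ell\le g'_{j'}\qquad\text{for all }j'\in J\setminus\{j\}.
$$

On $[-5\sqrt\ell,5\sqrt\ell]$, a shift by $30/\sqrt\ell$ changes the Gaussian density by a bounded factor. Without the shift, the displayed event has probability $1/|J|$. Hence $\mathbb P(\tau_i=\tau_k)\lesssim1/b+\ell^2\varrho^2$. There are fewer than $db$ such pairs, so $\omega\lesssim1/d+\ell^2\varrho^2\lesssim\ell^2\varrho^2$. ∎

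### A.4 Progress and masking

*Proof of Lemma 1.* The singular values of $C$ lie in $[1/2,3/2]$, which gives the bound $\log9$.

Put $v=Qv_1$ and $w=Qv_d$. We have $\widetilde A\succeq\lambda_1vv^\top$, $\widetilde A^{-1}\succeq\lambda_d^{-1}ww^\top$ and $\|C^{-\top}w\|\,\|Cw\|\ge1$. Therefore

$$
\lambda_1(A^+)\ge\lambda_1\|Cv\|^2,\qquad \lambda_d(A^+)\le\lambda_d\|Cw\|^2. \tag{2}
$$

For a unit vector $z$,

$$
\|Cz\|^2=1+\alpha^2+2\alpha z^\top Rz+\alpha^2(\|Rz\|^2-1)\ \ge\ 1/4 .
$$

The term $1+\alpha^2$ is the same for $v$ and $w$, so

$$
\log\frac{\kappa(A)}{\kappa(A^+)}\le\log\frac{\|Cw\|^2}{\|Cv\|^2}\le 8|\alpha|\sum_{z\in\{v,w\}}\Big(|z^\top Rz|+\big|\|Rz\|^2-1\big|\Big)=:|\alpha|\,\varrho(A)\,\xi .
$$

Lemmas 7–9 give $\mathbb E\xi^2\lesssim\ell^4$.

For the last claim, use $\big|\|Cz\|-1\big|\le|\alpha|\|Rz\|\le1/2$. By (F1), $\|Rz\|\le\sqrt d\|z\|_\infty\lesssim\sqrt\ell$ for $z\in\{v,w\}$. ∎

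*Proof of Lemma 2.* Let $\bar\lambda$ and $\sigma^2$ be the mean and variance of the eigenvalues, and let $\kappa=\kappa(A)$. With $r_j=\lambda_j/\bar\lambda$, we have $\mathcal I=\frac1d\sum_j(r_j-1-\log r_j)$. The scalar inequalities

$$
\frac{(r-1)^2}{2\max(r,1)}\le r-1-\log r\le\frac{(r-1)^2}{r}
$$

give $\sigma^2/(2\kappa\bar\lambda^2)\le\mathcal I\le\sigma^2/\lambda_d^2$. The first claim follows, because $\varrho^2\le\lambda_1^2/(d\sigma^2)$.

By (F1), all entries of $\widetilde A^\circ$ are at most $\varepsilon\bar\lambda$ in absolute value, where $\varepsilon\lesssim\ell\sigma/(\bar\lambda\sqrt d)$. Since $\sigma^2\le\kappa\bar\lambda^2$ and $\kappa\le\sqrt d$, we have $\varepsilon=o(1)$. Also $\varepsilon^2\lesssim\ell^2\kappa\mathcal I/d$. Now

$$
\operatorname{tr}A^+=\operatorname{tr}A+2\alpha\sum_i\widetilde A_{i\tau_i}+\alpha^2\sum_i\widetilde A_{\tau_i\tau_i}\ge(1+\alpha^2-3|\alpha|\varepsilon)\operatorname{tr}A,
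$$

while $\det A^+\le\det A$ by (F3). As $|\alpha|\le1/2$,

$$
\Delta\mathcal I\ge\tfrac34\alpha^2-4|\alpha|\varepsilon\ge\tfrac12\alpha^2-16\varepsilon^2. \qquad∎
$$

### A.5 Summing over a trajectory

*Proof of Theorem 3.* Let $K$ be the claimed lower bound. We may assume $K>1$. Then $TK^2\le d/\ell^6$.

Let $\xi_t$ be the variable of Lemma 1 at step $t$, with $\xi_t=0$ if $A_t$ is a multiple of $I$. Let $c_1>0$ be a small constant, chosen below. With probability $1-O(1/\ell)$, the overwhelmingly likely events of Lemmas 1 and 2 hold at every step $t<T$ to which they apply, and

$$
\sum_{t<T}\xi_t^2\le c_1T\ell^5. \tag{3}
$$

The rest of the argument is deterministic on this event.

Suppose $t_1\le T$ is the first time with $\kappa(A_{t_1})<K$. Let $t_0$ be the last earlier time with $\kappa(A_{t_0})\ge10K$. For $t_0\le t<t_1$, we have $K\le\kappa(A_t)\le90K\le\sqrt d$. Over this interval, the quantities $\delta_t=\log(\kappa(A_t)/\kappa(A_{t+1}))$ sum to more than $\log10$.

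Since $T\ell^2K/d=o(1)$, iterating Lemma 2 gives $\mathcal I(A_t)\ge\frac14\sum_{t_0\le s<t}\alpha_s^2$. Put

$$
Z_t=K^2/d+\sum_{t_0\le s<t}\alpha_s^2 .
$$

Lemma 2 and $\varrho\le1$ give $\varrho(A_t)^2\lesssim K^2/(dZ_t)$. By Lemma 1,

$$
\delta_t\lesssim\frac K{\sqrt d}\,\xi_t\,\frac{|\alpha_t|}{\sqrt{Z_t}} . \tag{4}
$$

Call $t$ a *jump* if $\alpha_t^2>4Z_t$. From one jump to the next, $|\alpha_t|$ at least doubles. We divide the steps into three groups, using a small constant $c_0>0$.

*Jumps with $|\alpha_t|\le c_0/\sqrt\ell$.* Each has $\delta_t\lesssim|\alpha_t|\sqrt\ell$, so their total is $O(c_0)$. Fix $c_0$ to make this at most $0.05$.

*The first jump with $|\alpha_t|>c_0/\sqrt\ell$.* It contributes at most $\log9$.

*All other steps.* A step that is not a jump has $\alpha_t^2/Z_t\lesssim\log(Z_{t+1}/Z_t)$. These ratios sum to $O(\ell)$, since $1/d\le Z_t\le d$. The remaining jumps have $Z_t\ge c_0^2/\ell$, and their values $\alpha_t^2$ sum to at most $1/3$. Their ratios therefore also sum to $O(\ell)$. By (3), (4) and Cauchy–Schwarz, this group contributes at most

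$$
O\Big(\frac K{\sqrt d}\sqrt{c_1T\ell^5}\,\sqrt\ell\Big)=O(\sqrt{c_1}).
$$

Fix $c_1$ to make this at most $0.05$.

The total is at most $\log9+0.1<\log10$, a contradiction.

If all $|\alpha_t|\le1/\ell$, the second group is empty. The same argument then works with $10/9$ in place of $10$, because $0.1<\log(10/9)$. ∎

### A.6 The transposed convention

Suppose instead that $A^+=C^\top\widetilde AC$, with $b$ fixed and $|\alpha|\le d^{-1/2}$. This includes the iteration in the appendix of Lutz et al.

In Lemma 1, use $\|R^\top z\|\le\sqrt b$ and $\|C^\top z\|^2=1+2\alpha z^\top Rz+O(1/d)$. This adds $O(1/d)$ to the right side of (4), and $o(1)$ to the total. In Lemma 2, the coefficient of $\alpha^2$ in the trace becomes

$$
\sum_{i,k:\ \tau_i=\tau_k}\widetilde A_{ik}\ge(1-b\varepsilon)\operatorname{tr}A,
$$

which gives the same estimate. So Theorem 3 holds for this iteration, with constant $10/9$.

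## Appendix B. Proof of the Spectrum-Dependent Lower Bound

### B.1 Setup

From now on $b$ is fixed. Put

$$
G=C^\top C=I+\alpha N,\qquad N=R+R^\top+\alpha R^\top R,\qquad Y=\log G,\qquad \theta=\|\alpha R\|\le\tfrac12 .
$$

The spectrum of $G$ lies in $[1/4,9/4]$, and $\|Y\|\le3\theta\lesssim|\alpha|$. The off-diagonal part of $N$ is $R+R^\top$, so $\|N^\circ\|_F^2\ge2d$. The matrix $A^+$ has the same spectrum as $e^{Y/2}\widetilde Ae^{Y/2}$.

Since $Y$ is block diagonal, $\sum_{i,j}|Y_{ij}|\lesssim|\alpha|d$. Let $M$ be any symmetric matrix determined by $A$. By (F1), with overwhelming probability,

$$
|\langle\widetilde M^\circ,Y\rangle|\lesssim\ell\,|\alpha|\,\|M\|_F\qquad\text{for all admissible }\alpha. \tag{5}
$$

Estimates (8), (9) and (10) below hold in the same sense.

**Derivatives.** Let $X(s)=e^{sH/2}Xe^{sH/2}$, with $X\succ0$ and $H$ symmetric. For smooth $f$, put $\phi(s)=\operatorname{tr}f(\log X(s))$. Since $X'(s)=(HX(s)+X(s)H)/2$, the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives

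$$
\phi'(s)=\langle H,f'(\log X(s))\rangle,\qquad 
\phi''(s)=\sum_{j,k}H_{jk}^2\,\frac{f'(y_j)-f'(y_k)}{2\tanh((y_j-y_k)/2)} . \tag{6}
$$

Here the $y_j$ are the log-eigenvalues of $X(s)$, and $H$ is written in its eigenbasis. The quotient is $f''(y_j)$ when $y_j=y_k$. For $y>0$,

$$
\frac1y\le\frac1{2\tanh(y/2)}\le\frac1y+\frac12 .
$$

Each ordered log-eigenvalue moves by at most $\|H\|$ for $s\in[0,1]$.

**Volumes.** Let $V$ have columns $Qv_1,\dots,Qv_k$, and let $P_k=VV^\top$. Since $A^+\succeq CV\operatorname{diag}(\lambda_1,\dots,\lambda_k)V^\top C^\top$,

$$
\Delta(x_1+\dots+x_k)\ge\log\det(V^\top GV)\ge\langle P_k,Y\rangle+c\,\|(I-P_k)GP_k\|_F^2 . \tag{7}
$$

For the second inequality, let $e$ run over an orthonormal eigenbasis of the compression of $G$ to the range of $P_k$. Strong concavity of the logarithm on $[1/4,9/4]$ gives

$$
\log\langle e,Ge\rangle\ge\langle e,Ye\rangle+c\,\big(\|Ge\|^2-\langle e,Ge\rangle^2\big).
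$$

The last bracket equals $\|(I-P_k)Ge\|^2$, and summing over $e$ proves (7).

### B.2 The change in $W$

Summation by parts gives $W=\sum_{k\le d}a_kx_k-x_d$, where $a_k=(\sqrt k-\sqrt{k-1})/\sqrt d$. These weights decrease, sum to $1$, and satisfy $\sum_ka_k^2\lesssim\ell/d$.

Let $M=\sum_ka_kv_kv_k^\top$. Sum (7) with the nonnegative coefficients $a_k-a_{k+1}$, taking $a_{d+1}=0$. By (5),

$$
\Delta\sum_ka_kx_k\ge\langle\widetilde M,Y\rangle\ge\frac{\operatorname{tr}Y}{d}-O\big(\ell^{3/2}|\alpha|/\sqrt d\big).
$$

By (F3), $\operatorname{tr}Y\ge-2d\alpha^2$. By (2), $\Delta x_d\le2\alpha w^\top Rw+b\alpha^2$, where $w=Qv_d$. Hence

$$
\Delta W\ge-2|\alpha\,w^\top Rw|-O(\alpha^2+\ell^3/d). \tag{8}
$$

The next two subsections construct potentials that pay for the terms involving $\alpha$.

### B.3 Paying for large steps

Let $n=\lfloor d/2\rfloor$, let $\bar x$ be the mean of the $x_k$, and set

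$$
\Gamma(A)=\frac1d\sum_{k\le n}(x_k-\bar x)\ge0 .
$$

First fix a selector $R$ and a number $|\alpha|\le1/2$, independently of $Q$. The function $F(Q)=\|(I-P_n)NP_n\|_F$ is $O(1)$-Lipschitz, and

$$
\mathbb EF^2=\frac{n(d-n)}{(d-1)(d+2)}\,\|N^\circ\|_F^2\ge\frac d3 .
$$

The law of $P_n$ is the same under $SO(d)$ and $O(d)$. So (F2) gives $F\ge\sqrt d/2$, except with probability $e^{-cd^2}$.

Take a union bound over the at most $b^d$ selectors and over a grid of $\alpha$ with mesh $1/d$. Rounding $\alpha$ changes $F$ by $O(d^{-1/2})$. Thus $F\gtrsim\sqrt d$ for all $R$ and $\alpha$ at once, including those that the algorithm chooses.

Since $\Delta\bar x=\operatorname{tr}Y/d$, estimates (5) and (7) give $\Delta\Gamma\ge c\alpha^2-O(\ell|\alpha|/\sqrt d)$. After decreasing $c$,

$$
\Delta\Gamma\ge c\alpha^2-O(\ell^2/d). \tag{9}
$$

### B.4 Paying for a flat bulk

One tiny eigenvalue can make $\mathcal I$ large while the bulk stays flat, so here we need a bounded measure of spread.

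Fix a smooth even function $\psi_1$ that is nondecreasing on $[0,\infty)$, equal to $x^2$ on $[-1,1]$, and constant for $|x|\ge2$. Let $\psi(x)=L^2\psi_1(x/L)$, where $L$ is a large constant. Uniformly in $L$, we have $|\psi''|\lesssim1$, $|\psi'|\lesssim L$ and $(\psi')^2\lesssim\psi$. Define

$$
U(A)=\frac1d+\frac1{d^2}\sum_{j,k}\psi(x_j-x_k),\qquad\text{so that}\quad \frac1d\le U\lesssim1 .
$$

**Lemma 10.** *For a suitable constant $L$,*

$$
\Delta\log U\ge c\min\{1,\alpha^2/U\}-O(\alpha^2+\ell^2/d), \tag{10}
$$

$$
U\cdot\mathbb E(w^\top Rw)^2\lesssim\ell^2/d. \tag{11}
$$

*Proof.* Apply (6) with $f=\psi$, $X=\widetilde A\otimes\widetilde A^{-1}$ and $H=Y\otimes I-I\otimes Y$. Then $\Delta U=(\phi(1)-\phi(0))/d^2$ and $\|H\|\le6\theta\le3$.

*First derivative.* Put $h_j=\frac1d\sum_k\psi'(x_j-x_k)$ and $M=\sum_jh_jv_jv_j^\top$. Then $\operatorname{tr}M=0$, $\|M\|_F^2\lesssim dU$ and $\phi'(0)=2d\langle\widetilde M,Y\rangle$. By (5),

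$$
|\phi'(0)|/d^2\le O\big(\ell|\alpha|\sqrt{U/d}\big)\le\alpha^2/4+O(\ell^2U/d).
$$

*Second derivative.* For each $s\in[0,1]$, at most $d^2U/(L-3)^2$ log-eigenvalues of $X(s)$ lie outside $[-L,L]$. The quotient in (6) is at least $2$ when both arguments lie in this interval, and at least $-O(L)$ always. Each row of $H$ has squared norm at most $36\theta^2$. Therefore

$$
\phi''(s)\ge2\|H\|_F^2-O(L)\,\theta^2d^2U/(L-3)^2 .
$$

The logarithm has slope at least $4/9$ on $[1/4,9/4]$, so

$$
\|H\|_F^2=2d\|Y^\circ\|_F^2\ge2d\cdot\tfrac{16}{81}\|G^\circ\|_F^2\ge\tfrac{64}{81}d^2\alpha^2 .
$$

For $L$ large, this gives $\phi''(s)/d^2\ge\frac32\alpha^2-\theta^2U$. By Taylor's formula,

$$
U(A^+)\ge\big(1-\theta^2/2-O(\ell^2/d)\big)\,U+\alpha^2/2 .
$$

Taking logarithms proves (10), since $\theta^2\le\min\{1/4,\,b\alpha^2\}$.

*Overlap.* Rescale $A$ so that a median eigenvalue is $1$. Use the weights $t_j=\min\{1,1/\lambda_j\}$ in Lemma 8. Then $t_d=1$ and $1\le\|u_j\|^2\le2$. With $\vartheta_j=\arctan\lambda_j$, the Cauchy–Binet formula gives

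$$
\lambda_{\min}(\Sigma)\ge\frac{\det\Sigma}{\operatorname{tr}\Sigma}\ge\frac1{2d}\sum_{j<k}\sin^2(\vartheta_j-\vartheta_k)\gtrsim\sum_j\min\{x_j^2,1\}\gtrsim dU-1 .
$$

The third inequality holds because, for each $j$, at least $d/2$ of the angles lie weakly on the other side of $\pi/4$. The fourth uses $\psi(x_j-x_k)\lesssim\min\{x_j^2,1\}+\min\{x_k^2,1\}$.

Lemma 8, together with $\chi\le1$, now gives $\chi(v_d)\lesssim1/(dU)$. Lemma 7, with $\omega\le b/d$ and $U\lesssim1$, proves (11). ∎

### B.5 Hitting-time bound

*Proof of Lemma 4.* Admissibility gives $2|\alpha w^\top Rw|\le1$. Together with the AM–GM inequality, this yields

$$
2|\alpha\,w^\top Rw|\le\min\{1,\alpha^2/U\}+U(w^\top Rw)^2 .
$$

Set $\Psi=W+c_2\log U+c_3\Gamma$. Choose $c_2$ large enough that (10) cancels the minimum above. Then choose $c_3$ large enough that (9) cancels all the $O(\alpha^2)$ terms. By (8), with overwhelming probability,

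$$
\Delta\Psi\ge-U(w^\top Rw)^2-O(\ell^3/d).
$$

The right side does not involve $\alpha$.

On every outcome, each $x_k$ changes by $O(1)$ and $\log U$ by $O(\ell)$, so $|\Delta\Psi|\lesssim\ell$. Taking expectations and using (11) gives the drift bound.

Finally, $\Gamma\ge0$ and $U\ge1/d$ give $\Psi\ge W-c_2\ell$. If $\kappa(A)\le2$, then $W,\Gamma\le\log2$, so $\Psi\le O(1)$. ∎

*Proof of Theorem 5, part 1.* We may assume $\mathbb E\tau_*<\infty$. For a constant $c_4$, the process $\Psi(A_t)+c_4t\ell^3/d$ is a submartingale with bounded increments. Optional stopping gives

$$
\mathbb E\tau_*\gtrsim\frac d{\ell^3}\,\big(W(A_0)-O(\ell)\big).
$$

This proves the claim when $W(A_0)$ exceeds a large multiple of $\ell$. Otherwise, Theorem 3 gives $\mathbb E\tau_*\gtrsim d/\ell^6\gtrsim d(1+W(A_0))/\ell^7$. ∎

## Appendix C. Proofs of the Matching Upper Bounds

Here $b$ is fixed and the step size is a deterministic number $0<\alpha\le1/\ell$, which is admissible.

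### C.1 Smooth top-$k$ averages

Let $\beta=100\ell$ and $f(y)=\beta^{-1}\log(1+e^{\beta y})$. For $1\le k<d$, define

$$
\Lambda_k(A)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1k\sum_if(x_i-\zeta)\Big\},\qquad D_k(A)=\Lambda_k(A)+\Lambda_1(A^{-1}).
$$

Using $f(y)\ge\max\{y,0\}$ in one direction and $\zeta=x_k+1$ in the other, we get

$$
0\le D_k(A)-\frac1k\sum_{i\le k}(x_i-x_d)\le4 . \tag{12}
$$

At the minimizing $\zeta$, the weights $\pi_i=f'(x_i-\zeta)/k$ are nonincreasing and sum to $1$. Let $M_k=\sum_i\pi_iv_iv_i^\top$. Let $M_-$ be the corresponding matrix for $\Lambda_1(A^{-1})$, whose weights are nondecreasing in $i$. We claim that

$$
\langle A,M_k\rangle\ge\lambda_k/6,\qquad\langle A,M_1\rangle\ge0.8\lambda_1,\qquad\langle A,M_-\rangle\le1.2\lambda_d . \tag{13}
$$

If $\zeta\le x_k$, the first $k$ weights sum to at least $1/2$. If $\zeta>x_k$, the indices with $x_i<x_k-1$ carry weight at most $de^{-\beta}$. Either way, at least half the weight lies on eigenvalues that are at least $\lambda_k/e$. This proves the first bound.

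For $k=1$ and $i>1$,

$$
\pi_i^2\le\pi_i(1-\pi_1)\le(\lambda_i/\lambda_1)^\beta . \tag{14}
$$

So the eigenvalues below $0.9\lambda_1$ carry weight at most $d^{-4}$, which proves the second bound. Likewise, the weights of $M_-$ are at most $(\lambda_d/\lambda_i)^{\beta/2}$. Splitting the sum at $1.1\lambda_d$ proves the third.

### C.2 Drift

**Lemma 11.** *Let $F=\sum_iF_iv_iv_i^\top\ne0$ with $F_1\ge\dots\ge F_d$. Take one step with $R=\mathcal R_b(\widetilde F)$. Then $\langle F,M_k-M_-\rangle\ge0$, and*

$$
\mathbb E\,\Delta D_k\le-c\,\alpha\,\frac{\langle F,M_k-M_-\rangle}{\|F\|_F}+O(\ell\alpha^2).
$$

*Proof.* Keep $\zeta$ at its current value and apply (6) with $X=\widetilde A$ and $H=Y$. Since $0\le f''\le\beta f'$, the quotient in (6) is at most $\beta+\frac12$ times the larger of the two values of $f'$. Along the path, the values of $f'$ sum to at most $ke^{\beta\|Y\|}\lesssim k$. Hence

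$$
\Delta\Lambda_k\le\langle Y,\widetilde M_k\rangle+O(\ell\alpha^2).
$$

The same argument applies to $A^{-1}$ with $H=-Y$. In operator norm, $Y=\alpha(R+R^\top)+O(\alpha^2)$. With $M=M_k-M_-$, we conclude that

$$
\Delta D_k\le2\alpha\langle R,\widetilde M\rangle+O(\ell\alpha^2).
$$

The eigenvalues $\mu_j$ of $M$ are nonincreasing and sum to zero.

We now follow the drift calculation of Lutz et al. Condition on $q_i$ and set $p_j=\langle q_i,v_j\rangle^2$. The off-diagonal parts of row $i$ of $\widetilde F$ and $\widetilde M$ form a uniformly rotated pair. The first has squared norm $\operatorname{Var}_p(F)$, and their inner product is

$$
\operatorname{Cov}_p(F,\mu)=\sum_{j<j'}p_jp_{j'}(F_j-F_{j'})(\mu_j-\mu_{j'}).
$$

Every term of this sum is nonnegative. Given the first vector, the mean of the second is $\operatorname{Cov}_p/\operatorname{Var}_p$ times the first. The minimum of $b-1\ge2$ coordinates of a uniform unit vector has mean at most $-c/\sqrt d$. Summing over rows, with $0/0=0$,

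$$
\mathbb E\langle R,\widetilde M\rangle\le-c\sqrt d\;\mathbb E\frac{\operatorname{Cov}_p(F,\mu)}{\sqrt{\operatorname{Var}_p(F)}} .
$$

The vector $p$ is Dirichlet$(\frac12,\dots,\frac12)$, and $\mathbb Ep_jp_{j'}=1/(d(d+2))$ for $j\ne j'$. After biasing its law by $p_jp_{j'}$, every coordinate has mean at most $3/d$. Since $\operatorname{Var}_p(F)\le\sum_rp_rF_r^2$, Jensen's inequality gives

$$
\mathbb E\frac{\operatorname{Cov}_p(F,\mu)}{\sqrt{\operatorname{Var}_p(F)}}\ge\frac{\sqrt{d/3}}{d(d+2)\|F\|_F}\sum_{j<j'}(F_j-F_{j'})(\mu_j-\mu_{j'}).
$$

The last sum is nonnegative and equals $d\langle F,M\rangle$. ∎

### C.3 Hitting-time bound

*Proof of Theorem 5, part 2.* Let $D=\sum_k\sqrt{k/d}\,D_k$, where $k$ runs over the powers of two below $d$. The coefficients sum to less than $4$. By (12) and $a_i\ge1/(2\sqrt{id})$,

$$
0\le D\le16+4\sum_i\frac{x_i-x_d}{\sqrt{id}}\le16+8W .
$$

Grouping the eigenvalues dyadically gives $\sum_k\sqrt k\,\lambda_k\ge\|A\|_F/\sqrt2$. If $\kappa(A)>d$, then (13) yields

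$$
\sum_k\sqrt{k/d}\,\langle A,M_k-M_-\rangle\ge\frac{\|A\|_F}{9\sqrt d}-5\lambda_d\gtrsim\frac{\|A\|_F}{\sqrt d}.
$$

Lemma 11 with $F=A$ gives $\mathbb E\Delta D\le-c\alpha/\sqrt d+O(\ell\alpha^2)$. For $\alpha=a/(\ell\sqrt d)$ with $a$ small, this is at most $-c'/(d\ell)$. By optional stopping, the expected time to reach $\kappa\le d$ is $O(d\ell(1+W(A_0)))$.

At that time $D_1\le\ell+4$. Whenever $\kappa(A)>2$, (13) gives

$$
\langle A,M_1-M_-\rangle\ge\lambda_1/5\ge\|A\|_F/(5\sqrt d). \tag{15}
$$

So $D_1\ge0$ also has drift at most $-c'/(d\ell)$ until $\tau_*$. The remaining expected time is $O(d\ell^2)$. ∎

### C.4 The rank-one spike

*Proof of Proposition 6.* In part 1, take $F=A$ and $k=\lceil d/K^2\rceil$. In part 2, take $F=v_1v_1^\top$ and $k=\lceil\ell\rceil$. In both cases $\ell\le k<d$, so $D_k(A_0)\le5$ by (12).

For a horizon $T\ge\ell$, choose $\alpha=a/\sqrt{T\ell}$. Here $a\le1$ is a constant small enough that the error term in Lemma 11 is at most $1/T$. Then $D_k(A_t)+1-t/T$ is a nonnegative supermartingale for $t\le T$, starting at most at $6$. With probability at least $0.95$ it stays below $120$, and then

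$$
\lambda_k(A_t)/\lambda_d(A_t)\le K_0:=e^{120}. \tag{16}
$$

The target is $K$ in part 1 and $2K_0$ in part 2. Let $\tau$ be the first time that the target is reached, (16) fails, or $t=T$. We claim that for $t<\tau$,

$$
\frac{\langle F,M_1-M_-\rangle}{\|F\|_F}\gtrsim\gamma,\qquad 
\gamma=\begin{cases}k^{-1/2}&\text{in part 1,}\\ 1/\ell&\text{in part 2.}\end{cases}
$$

In part 1, $\lambda_k\le K_0\lambda_1/K$. Hence $\|A\|_F^2\le k\lambda_1^2+dK_0^2\lambda_1^2/K^2\lesssim k\lambda_1^2$, and the first inequality in (15) proves the claim.

In part 2, $\lambda_k\le\lambda_1/2$. By (14), the first $k$ weights of $M_1$ sum to at least $1/2$, so its first weight is at least $1/(2k)$. The first weight of $M_-$ is at most $1/d$, and the claim follows.

Apply Lemma 11 and optional stopping to $D_1$, which starts at most at $\ell+4$. This gives $\gamma\alpha\,\mathbb E\tau\lesssim\ell$, so

$$
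\mathbb P(\tau=T)\lesssim\frac{\ell^{3/2}}{\gamma\sqrt T}.
$$

Taking $T$ to be a large multiple of $\ell^3/\gamma^2$ makes this probability at most $0.05$. The target is then reached within $T$ steps with probability at least $0.9$. This horizon is $O(d\ell^3/K^2)$ in part 1 and $O(\ell^5)$ in part 2. ∎
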